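# Variable Support Control for the Wave Equation with a Potential: The Critical Speed of a Rotating Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agresti, Andreucci and Loreti proved that the wave equation is observable from the moving part of the boundary selected by a curve $\varphi$, once the time exceeds the length of $\varphi$ plus two endpoint terms. We show that their theorem fails under smooth real time-dependent potentials, in every dimension $d\ge2$. For smooth curves outside the closure of a $C^2$ domain, we recover it for all bounded potentials by doubling the length and adding an acceleration term. The factor $2$ cannot be lowered.

When the unit ball is observed outside a cap of radius $\beta<\pi/2$ rotating with angular speed $\alpha\in(0,1)$, the exact threshold is $\beta=\arccos\alpha-\alpha\sqrt{1-\alpha^2}$. Below it, observability holds in an explicit time for all bounded potentials. Above it, a smooth periodic potential hides a wave forever.

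## 1. INTRODUCTION

The multiplier method [9] shows that waves in a bounded domain $\Omega$ can be controlled from the part of the boundary where $(x-x_0)\cdot\nu>0$, in any time $T>2\max_{\overline\Omega}|x-x_0|$. For $x_0\notin\overline\Omega$, Carleman estimates show that the same set and the same time work in the presence of any bounded potential $q(x,t)$. See [5], and [10] for smaller sets and moving domains. This stability matters because linearizing a semilinear equation produces such a potential.

Agresti, Andreucci and Loreti [1, 2] replaced $x_0$ by a moving point $\varphi(t)$, at the price of adding the length of its path to the control time. They treat the free equation. The geometric control condition of [4] was extended to moving sets in [7], where the coefficients must not depend on time.

We ask how far the results of [1] extend to equations with a potential. For smooth curves outside $\overline\Omega$, twice the length suffices, together with an acceleration term (Theorem 2.1). No smaller multiple of the length does (Corollary 4.1). This lower bound follows from our main result, Theorem 3.1, which finds the critical speed for the rotating support of [1, Section 4] and its analogues in all dimensions.

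The closest negative result known to us is due to Liao, Lü, Zhang and Zheng [8]. They construct real periodic potentials that destroy observability from a fixed union of interior balls satisfying the geometric control condition. Here the observation is on the boundary, and the failure is caused by the motion alone. If our set were frozen at any instant, it would give observability for every bounded potential in large time.

We use the following notation.

- $\Omega\subset\mathbf R^d$ is a bounded $C^2$ domain with exterior normal $\nu$, and $\mathcal B$ is the open unit ball.
- $\Box=\Delta-\partial_t^2$ and $Df=(\nabla f,-f_t)$. For space-time vectors, $\langle X,Y\rangle=X_x\cdot Y_x-X_tY_t$. Thus $\langle Df,Dg\rangle$ is the derivative of $g$ along $Df$.
- For a curve $\varphi:[0,T]\to\mathbf R^d$ we set
$$\Sigma_\varphi=\{(x,t)\in\partial\Omega\times(0,T):(x-\varphi(t))\cdot\nu>0\},\qquad c_i=\max_{\overline\Omega}|x-\varphi(i)|\quad(i=0,T),$$
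$$L(\varphi)=\int_0^T|\varphi'|\,dt,\qquad A(\varphi)=|\varphi'(0)|+\int_0^T|\varphi''|\,dt+|\varphi'(T)|.$$

We study finite energy solutions of
$$u_{tt}-\Delta u+q(x,t)u=0\ \text{ in }\Omega\times(0,T),\qquad u=0\ \text{ on }\partial\Omega\times(0,T).\tag{1.1}$$

**Definition 1.1** (Stable observability). System (1.1) is *observable* from $\Sigma\subset\partial\Omega\times(0,T)$ if all its solutions satisfy
$$\|\nabla u(0)\|_{L^2}^2+\|u_t(0)\|_{L^2}^2\le C\int_\Sigma|\partial_\nu u|^2\,d\Gamma\,dt.\tag{1.2}$$
We say that *stable observability* holds from $\Sigma$ if this is true for every real or complex $q\in L^\infty$, with $C$ uniform on bounded sets of potentials.

By duality, (1.2) is equivalent to exact controllability by Dirichlet controls in $L^2(\Sigma)$. Theorem 3.1 of [1] gives (1.2) for $q=0$ and $\Sigma=\Sigma_\varphi$ when
$$T>c_0+L(\varphi)+c_T.\tag{1.3}$$
It assumes that $\Sigma_\varphi$ is approximated in measure by the sets obtained from piecewise constant samplings of $\varphi$. This is clear for the rotating caps considered below.

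Our positive results use a standard consequence of Hörmander's pseudoconvexity method (see [11]). We include its proof.

**Lemma 1.2** (A weight criterion). *Let $\Psi\in C^\infty(\overline\Omega\times[0,T])$ be real, and suppose that*

a) *$D\Psi\ne0$ and $(\partial_t+\omega\cdot\nabla)^2\Psi>0$ everywhere, for every unit vector $\omega$;*

b) *$\partial_\nu\Psi\le0$ on $(\partial\Omega\times(0,T))\setminus\Sigma$;*

c) *for some $t_*\in(0,T)$, the minimum of $\Psi(\cdot,t_*)$ exceeds the maxima of $\Psi(\cdot,0)$ and $\Psi(\cdot,T)$.*

*Then stable observability holds from $\Sigma$.*

*Proof.* **Step 1.** By Finsler's lemma, a quadratic form that is positive on the nonzero null vectors of $\langle\cdot,\cdot\rangle$ becomes positive definite after subtracting a suitable multiple of $\langle\cdot,\cdot\rangle$. A partition of unity therefore gives a smooth $m$ with
$$\Psi''(X,X)-m\langle X,X\rangle\ge c|X|^2.$$
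Put $W=e^{\kappa\Psi}$, $M=\kappa mW$ and $S_\pm(X)=W''(X,X)\pm M\langle X,X\rangle$. Then $S_-$ is positive definite. With $p=\langle D\Psi,D\Psi\rangle$ and $\kappa$ fixed and large, we also have
$$S_+(DW)\ge(\kappa W)^3\big(c|D\Psi|^2+2mp+\kappa p^2\big)>0.$$

**Step 2.** Let $f\in H^2$ be real and vanish on the lateral boundary and near $t=0,T$. For $w=e^{\mu W}f$ we have $e^{\mu W}\Box f=P_1w+P_2w-2\mu Mw$, where
$$P_1w=\Box w+\mu^2\langle DW,DW\rangle w,\qquad P_2w=-2\mu\langle DW,Dw\rangle-\mu(\Box W-2M)w.$$
Integration by parts gives
$$\int P_1w\,P_2w=2\mu\int S_-(Dw)+\int\big(2\mu^3S_+(DW)+O(\mu)\big)w^2-\mu\int_{\partial\Omega\times(0,T)}\partial_\nu W\,|\partial_\nu w|^2.$$
By b), for large $\mu$,
$$\int e^{2\mu W}\big(\mu|Df|^2+\mu^3|f|^2\big)\le C\int e^{2\mu W}|\Box f|^2+C\mu\int_\Sigma e^{2\mu W}|\partial_\nu f|^2.$$
This extends to complex $f$. By mollification in $t$ and hidden regularity, it extends to finite energy $f$ with $\Box f\in L^2$.

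**Step 3.** By c), there are $a<a'$ with $W\le a$ near $t=0,T$ and $W\ge a'$ near $t=t_*$. Take $f=\chi(t)u$, with $\chi'$ supported in the first region. The potential term is absorbed for large $\mu$. By Gronwall's lemma, the energy of $u$ at any time is comparable to the initial energy $E_0$. Hence
$$\mu e^{2\mu a'}E_0\le Ce^{2\mu a}E_0+C_\mu\int_\Sigma|\partial_\nu u|^2,$$
and (1.2) follows for large $\mu$. ∎

## 2. VARIABLE OBSERVATION

**Theorem 2.1** (Doubled length). *Let $\Omega$ lie in a ball of radius $R$, and let $\varphi:[0,T]\to\mathbf R^d\setminus\overline\Omega$ be smooth. If*
$$T>c_0+2L(\varphi)+c_T+R\,A(\varphi),\tag{2.1}$$
*then stable observability holds from $\Sigma_\varphi$.*

*Proof.* We may assume $|x|\le R$ on $\Omega$. By (2.1), there is a smooth $H$ on $[0,T]$ with
$$H''<1-2|\varphi'|-R|\varphi''|,\qquad H'(0)<-c_0-R|\varphi'(0)|,\qquad H'(T)>c_T+R|\varphi'(T)|.$$
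Let $\Psi=\frac12|x|^2-x\cdot\varphi(t)-H(t)$. Then $\nabla\Psi=x-\varphi(t)\ne0$ and
$$(\partial_t+\omega\cdot\nabla)^2\Psi=1-2\omega\cdot\varphi'-x\cdot\varphi''-H''>0.$$
This gives a) and b) of Lemma 1.2.

We also have $\Psi_t(x,0)>c_0$ and $\Psi_{tt}>-1$. Since $\Psi(x,0)$ differs from $\frac12|x-\varphi(0)|^2$ by a constant,
$$\Psi(x,c_0)>\Psi(x,0)+\tfrac12c_0^2\ge\max\Psi(\cdot,0).$$
In the same way, $\Psi(x,T-c_T)>\max\Psi(\cdot,T)$. So c) holds with $t_*=c_0$ or $t_*=T-c_T$, according to which maximum is larger. ∎

For constant $\varphi$, (2.1) is the classical condition. The factor $2$ comes from the mixed derivatives of $\Psi$, and might seem to be a defect of this particular weight. The next two sections show that it is necessary.

## 3. ROTATING OBSERVATION

Let $\Omega=\mathcal B\subset\mathbf R^d$ with $d\ge2$, and let $Q=\overline{\mathcal B}\times\mathbf R$. For $0<\alpha<1$ and $0<\beta<\pi/2$, put
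$$e(t)=(\cos\alpha t,\sin\alpha t,0,\dots,0),\qquad \Sigma_{\alpha,\beta}=\{(x,t)\in\partial Q:\ x\cdot e(t)<\cos\beta\}.$$
The unobserved set is the cap of angular radius $\beta$ centred at $e(t)$. On $(0,T)$ we have $\Sigma_{\alpha,\beta}=\Sigma_\varphi$ for $\varphi=e(t)/\cos\beta$. By (1.3), the free equation is observable in large time whenever $\beta<\arccos\alpha$. Define
$$\beta_*(\alpha)=\arccos\alpha-\alpha\sqrt{1-\alpha^2}.$$

**Theorem 3.1** (Critical speed).

i) *Let $\beta<\beta_*(\alpha)$, and let $\gamma$ solve $\gamma-\alpha\sin\gamma=\beta$. Then $\cos\gamma>\alpha$, and stable observability holds from $\Sigma_{\alpha,\beta}\cap\{0<t<T\}$ whenever*
$$T>\frac4{\sqrt{\cos\gamma-\alpha}}.$$

ii) *Let $\beta>\beta_*(\alpha)$. There are real functions $q,u\in C^\infty(Q)$, both $2\pi/\alpha$-periodic in $t$, such that $u\not\equiv0$ solves (1.1) for all times and vanishes in a neighbourhood of $\overline{\Sigma_{\alpha,\beta}}$. For this $q$, inequality (1.2) fails for every $T$.*

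Both parts use coordinates adapted to a rotating family of plane wave fronts. Let $n=e'/\alpha$, and define $\tau(x,t)$ on $Q$ by
$$\tau+x\cdot n(\tau)=t.\tag{3.1}$$
The left side has $\tau$-derivative at least $1-\alpha$, so $\tau$ is well defined and smooth. It is a functionally invariant solution in the sense of Smirnov and Sobolev. Put
$$y=x\cdot e(\tau),\qquad z=x\cdot n(\tau),\qquad x''=(x_3,\dots,x_d),\qquad J=1-\alpha y,$$
where $x''$ is absent if $d=2$. Then $(y,z,x'',\tau)$ are global coordinates on $Q$, with
$$|x|^2=y^2+z^2+|x''|^2,\qquad t=\tau+z.$$
A translation in $\tau$ is a rotation combined with a time translation, so it preserves $Q$ and $\Box$. Translation by $2\pi/\alpha$ is a pure time translation.

**Lemma 3.2** (Rotating fronts). *Let $G=y-\frac\alpha2(y^2+|x''|^2)$.*

i) *$D\tau=-J^{-1}\partial_z$, $\ \langle D\tau,D\tau\rangle=0$ and $\Box\tau=0$.*

ii) *On $\partial Q$,*
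$$\partial_\nu\tau=-\frac zJ,\qquad\partial_\nu y=\frac{y-\alpha+\alpha|x''|^2}J,\qquad\partial_\nu G=y-\alpha.$$

iii) *Along any curve $(x(t),t)$ in $Q$ with $|\dot x|\le1$, we have $\dot\tau\ge0$ and $|\dot y|+|\dot x''|\le C\sqrt{\dot\tau}$.*

iv) *Along straight lines of unit speed, $\ddot G=-\alpha J\dot\tau^2\le0$.*

*Proof.* Differentiating the definitions gives
$$J\,d\tau=dt-n\cdot dx,\qquad dy=e\cdot dx+\alpha z\,d\tau,$$
with $e,n$ evaluated at $\tau$. Since $\partial_z=\partial_t+n\cdot\nabla$, we obtain the first two claims of i). The third follows from $\partial_zJ=0$ and $\operatorname{div}n(\tau)=-\alpha e\cdot\nabla\tau=0$. For ii), use $\nu=x$ and $y^2+z^2=1-|x''|^2$.

For a curve with velocity $\omega$, write $\omega_e=\omega\cdot e(\tau)$ and $\omega_n=\omega\cdot n(\tau)$. Then
$$J\dot\tau=1-\omega_n,\qquad\dot y=\omega_e+\alpha z\dot\tau,\qquad\dot z=1-\dot\tau.$$
Thus $\dot\tau$ is nonnegative and bounded, and $\omega_e^2+|\omega''|^2\le1-\omega_n^2\le2J\dot\tau$. This proves iii).

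If $\omega$ is a constant unit vector, then $\dot\omega_e=\alpha\omega_n\dot\tau$ and $\dot\omega_n=-\alpha\omega_e\dot\tau$. Differentiating $J\dot y=J\omega_e+\alpha z(1-\omega_n)$, we find
$$\frac d{dt}(J\dot y)=-\alpha\omega_e^2+\alpha\omega_n(1-\omega_n)+\alpha(1-\dot\tau)(1-\omega_n)=\alpha|\omega''|^2-\alpha J\dot\tau^2.$$
Since $\dot G=J\dot y-\alpha x''\cdot\omega''$, this is iv). ∎

The invisible wave lives in a thin tube around the rotating curve $\{y=\alpha,\ x''=0\}$. For $0<\delta<1-\alpha$, define
$$s=\delta^2-(y-\alpha)^2-|x''|^2.$$

**Proposition 3.3** (A wave in a rotating tube). *There are real, $2\pi/\alpha$-periodic functions $q,u\in C^\infty(Q)$, supported in $\{s\ge0\}$, such that $\Box u=qu$, $\ u|_{\partial Q}=0$ and $u\not\equiv0$.*

We prove this in Subsection 3.1, after deducing the theorem.

*Proof of Theorem 3.1.* i) The function $\gamma\mapsto\gamma-\alpha\sin\gamma$ is increasing and equals $\beta_*$ at $\arccos\alpha$. Hence $b:=\cos\gamma>\alpha$. Put $\varepsilon=(b-\alpha)/2$, choose $\varepsilon'<\varepsilon$ with $\varepsilon'T^2>8$, and let
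$$\Psi=\varepsilon|x|^2-G-\varepsilon'(t-T/2)^2.$$
By Lemma 3.2 iv), $(\partial_t+\omega\cdot\nabla)^2\Psi\ge2(\varepsilon-\varepsilon')>0$. Moreover,
$$\varepsilon|x|^2-G=\varepsilon z^2+\tfrac b2(y^2+|x''|^2)-y\in\big[\tfrac b2-1,\tfrac b2+1\big].$$
This gives $\partial_y\Psi=by-1\ne0$, and also condition c) of Lemma 1.2 with $t_*=T/2$.

It remains to check b). We have $\partial_\nu\Psi=b-y$. Where this is positive, the angle $\gamma'$ between $x$ and $e(\tau)$ exceeds $\gamma$, and $|t-\tau|=|z|\le\sin\gamma'$. The angle between $x$ and $e(t)$ is then at least $\gamma'-\alpha\sin\gamma'>\beta$. So $(x,t)\in\Sigma_{\alpha,\beta}$, as required.

ii) The set $\{y=\alpha,\ x''=0\}$ meets $\partial Q$ where $z=\pm\sqrt{1-\alpha^2}$. There the polar angle of $x$ is
$$\alpha\tau\pm\arccos\alpha=\alpha t\pm\beta_*(\alpha).\tag{3.2}$$
If $\beta>\beta_*$, both points are interior to the unobserved cap. For small $\delta$, the tube $\{s\ge0\}$ therefore misses $\overline{\Sigma_{\alpha,\beta}}$, and Proposition 3.3 applies. The initial data of $u$ are nonzero by uniqueness for (1.1). ∎

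### 3.1. Construction of the invisible wave

We superpose geometric optics waves on layers accumulating at $s=0$. This idea is due to Alinhac and Baouendi [3]; see also [6]. Here the layers meet a reflecting wall, and the error must be divisible by a real function with many zeros. We achieve this by aligning the crests of neighbouring waves and moving the whole error onto those crests. The last step uses an exponential gauge factor, a device also used in [8, Lemma 3.4].

Put $\rho=1-|x|^2$. On $\partial Q\cap\{s\ge0\}$ we have $z^2\ge1-(\alpha+\delta)^2>0$. So $(\rho,y,x'',\tau)$ are coordinates near each end of the tube. By Lemma 3.2 ii),
$$\partial_\nu s=-\frac2J\big((y-\alpha)^2+(1-\alpha^2)|x''|^2\big)<0\qquad\text{near }s=0.\tag{3.3}$$
This sign will make each reflected wave smaller than the incident one.

For $s>0$ and integers $k$, let
$$\sigma=\log_2(1/s),\qquad\psi_k(s)=-s^{-2}-s^{-1}(\sigma-k)^2,\qquad\mathcal M=\max_ke^{\psi_k}.$$
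Steps 1–3 take place in $\{0<s<s_0\}$ with $s_0$ small, so only large $k$ occur. We write
$$h=2^{-k},\qquad\lambda_k=\alpha h^{-24}.$$
Constants are independent of $k$, and $O(h^\infty)$ means $O(h^N)$ for every $N$. For $|\sigma-k|\le2$ we have $\psi_k'\asymp h^{-3}$ and $\psi_k^{(m)}=O(h^{-2-m})$. In this range, $\mathcal M$ changes by a bounded factor when $s$ changes by $h^3$.

Call a smooth function *negligible* if it and all its derivatives are $O(s^N\mathcal M)$ for every $N$. Call it *moderate* if each of these is $O(s^{-N}\mathcal M)$ for some $N$. For functions vanishing on $\partial Q$, division by $\rho$ preserves both properties, as one sees in the coordinates $(\rho,y,x'',\tau)$.

Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-3/4,3/4]$.

*Proof of Proposition 3.3.* **Step 1: one layer.** Set $\tau^+=\tau$ and $s^+=s$. By Lemma 3.2 i), $\langle D\tau,Ds\rangle=0$. Since $\partial_\nu\tau\ne0$, the method of characteristics gives smooth functions $\tau^-,s^-$ near $\partial Q\cap\{s=0\}$ such that
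$$\langle D\tau^-,D\tau^-\rangle=\langle D\tau^-,Ds^-\rangle=0,$$
with $\tau^-=\tau$, $\partial_\nu\tau^-=-\partial_\nu\tau$ and $s^-=s$ on $\partial Q$. Comparing the equations for $s^+$ and $s^-$ on $\partial Q$ gives $\partial_\nu s^-=-\partial_\nu s$. Hence, by (3.3),
$$\tau^--\tau=-\rho z/J+O(\rho^2),\qquad s-s^-\asymp\rho.\tag{3.4}$$

Define amplitudes $a_j^\pm$, $j\ge0$, by the transport equations
$$2i\langle D\tau^\pm,Da_j^\pm\rangle+i(\Box\tau^\pm)a_j^\pm=-e^{-\psi_k(s^\pm)}\Box\big(e^{\psi_k(s^\pm)}a_{j-1}^\pm\big),\qquad a_{-1}^\pm=0.$$
For the sign $+$, we solve on $|\sigma-k|\le2$, with $a_0^+=1$ and $a_j^+|_{z=0}=0$ for $j\ge1$. For the sign $-$, we prescribe $a_j^-=a_j^+$ on $\partial Q$ and use the solution on $\{|\sigma-k|\le1,\ \rho\le h^2\}$.

The function $a_0^-$ does not depend on $k$. By induction, the derivatives of order $m$ of $a_j^\pm$ are $O(h^{-6j-m})$. Put
$$a^\pm=\sum_{j\le N_k}\lambda_k^{-j}a_j^\pm,\qquad v_k^\pm=e^{i\lambda_k\tau^\pm+\psi_k(s^\pm)}a^\pm.$$
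Truncation at a fixed order $N$ leaves a relative error $O(h^{18N-6})$ in the wave equation. Choose $N_k\to\infty$ slowly enough. Then the derivatives of order $m$ of $a^\pm-a_0^\pm$ are $O(h^{18-m})$, and all derivatives of $\Box v_k^\pm$ are $O(h^\infty)e^{\psi_k(s^\pm)}$.

On $|\sigma-k|\le1$, let
$$v_k=v_k^+-\chi(\rho/h^2)\,v_k^-.$$
It vanishes on $\partial Q$. By (3.4), $\psi_k(s^-)-\psi_k(s)\le-c\rho h^{-3}$, which is at most $-c'/h$ where the cutoff varies. So all derivatives of $\Box v_k$ are $O(h^\infty)e^{\psi_k(s)}$.

Since $\log(a^-/a^+)=O(\rho)$, we may write
$$v_k=v_k^+(1-re^{i\vartheta}),\qquad0\le r\le1-\rho,\qquad\vartheta=-\lambda_k\rho\big(z/J+O(h^2)\big)\ \text{ for }\rho\le h^2.\tag{3.5}$$
By symmetry, $\tau^--\tau$, $s^-$ and the amplitudes are independent of $\tau$. Therefore
$$\partial_\tau v_k=i\lambda_kv_k,\qquad|v_k|\ge\tfrac12\rho e^{\psi_k}.\tag{3.6}$$

**Step 2: common crests.** Let
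$$v=\sum_k\chi(\sigma-k)\operatorname{Re}v_k.$$
This function is periodic and moderate, and it vanishes on $\partial Q$. Where $|\sigma-k|\ge3/4$,
$$e^{\psi_k}\le e^{-5/(16s)}\mathcal M.\tag{3.7}$$
Hence $\Box v$ is negligible.

Let $\Lambda_k=(2\pi/\lambda_{k-2})\mathbf Z$ and $\tau_k=\tau+h^{40}z$. Define the slightly tilted crests
$$\mathcal C_k=\{|\sigma-k|\le2,\ \operatorname{dist}(\tau_k,\Lambda_k)\le h^{41}\}.$$
We claim that
$$v\ge\tfrac14\rho\,\mathcal M\quad\text{on }\mathcal C_k.\tag{3.8}$$

Only waves $v_j$ with $|j-k|\le2$ contribute on $\mathcal C_k$. For these, $\lambda_j\Lambda_k\subset2\pi\mathbf Z$ and $\arg a^+=O(h^{18})$. So $v_j^+$ has argument
$$\theta=-\lambda_jh^{40}(z+O(h))=O(h^{16}).$$
By (3.5),
$$\operatorname{Re}v_j=|v_j^+|\big(\cos\theta-r\cos(\theta+\vartheta)\big).$$
If $\rho\ge h^{30}$, the bracket is at least $\rho-\theta^2/2\ge\rho/2$.

If $0<\rho<h^{30}$, then $|z|$ is bounded below, and $\theta,\vartheta$ are both small with the sign of $-z$. Thus $\cos(\theta+\vartheta)\le\cos\theta$, and the bracket is at least $(1-r)\cos\theta\ge\rho/2$.

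Every term of $v$ is therefore nonnegative on $\mathcal C_k$. The term whose index is nearest to $\sigma$ gives (3.8).

**Step 3: moving the error onto the crests.** A *$k$-slab* is a set $\{\tau_k\in I\}\subset Q$, where $I$ is a component of $\mathbf R\setminus\Lambda_k$. On a slab, $\tau$ varies by $O(h^{24})$, so $t=\tau+z$ varies by at most $3$. Suppose two points $P,P'$ of one slab are joined by a curve in $Q$ of speed at most one. Lemma 3.2 iii) and the Cauchy–Schwarz inequality give
$$|s(P)-s(P')|\le Ch^{12}.\tag{3.9}$$

By a partition of unity in $\sigma$, write $\Box v=\sum f_k$, with $f_k$ supported in $|\sigma-k|<1$ and uniformly negligible. For each $k$-slab choose a cutoff $\eta_I(\tau_k)$ supported in it and equal to $1$ where $\tau_k\in I$ and $\operatorname{dist}(\tau_k,\Lambda_k)\ge h^{41}/2$. We take these cutoffs to be translates of one another, with derivatives of order $m$ of size $O(h^{-41m})$. Let $w_{k,I}$ be the smooth solution of
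$$\Box w_{k,I}=\eta_If_k\ \text{ in }Q,\qquad w_{k,I}|_{\partial Q}=0,\qquad w_{k,I}=0\ \text{ for }t\ll0.$$

Let $P$ be a point of the slab. By finite speed of propagation and (3.9), the values of $w_{k,I}$ near $P$ depend only on the source in $\{|s-s(P)|\le2Ch^{12}\}$. In particular, $\eta_Iw_{k,I}$ is supported in $|\sigma-k|<2$.

To estimate $w_{k,I}$ at $P$, we may therefore multiply its source by $\chi((s-s(P))/h^3)$. Every Sobolev norm of the new source is $O(h^\infty)\mathcal M(P)$. Higher order energy estimates, on a time interval of length $3$, give the same bound for all derivatives of $w_{k,I}$ at $P$.

For fixed $k$ the cutoffs have disjoint supports. Thus
$$w=\sum_{k,I}\eta_Iw_{k,I}$$
is negligible. It is periodic because $2\pi/\alpha\in\Lambda_k$. Outside $\mathcal C_k$ we have $\Box\sum_I\eta_Iw_{k,I}=f_k$. Hence $f=\Box(v-w)$ is negligible and supported in $\bigcup\mathcal C_k$.

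Now define $U$ by
$$\rho U=v-w-\tfrac18\rho^2f.$$
On $\partial Q$ we have $\Box(\rho^2f)=8f$, so $\Box(\rho U)$ vanishes there. It follows that $\rho^{-1}\Box(\rho U)$ is negligible and supported in $\bigcup\mathcal C_k$. The function $U$ is moderate, and by (3.8) it satisfies $U\ge\mathcal M/8$ on the crests. Consequently
$$q^\flat=\frac{\Box(\rho U)}{\rho U},$$
defined as zero off the crests, is smooth, and all its derivatives are $O(s^\infty)$.

Extend $U$ and $q^\flat$ by zero to $s\le0$. We obtain a smooth real periodic solution of $\Box(\rho U)=q^\flat\rho U$ on $\{s<s_0\}$.

**Step 4: extension to the whole tube.** From now on we work modulo the period, so that $Q$ is compact. Fix a large integer $K$, and let $\mathcal D=\{s>0,\ \sigma\le K+\frac14\}$.

By (3.7), $U$ differs negligibly from $\operatorname{Re}(v_K/\rho)$ on $|\sigma-K|\le\frac14$. By (3.6), $U$ and $\partial_\tau U$ have no common zero there. Note that $\partial_\tau$ is tangent to $\partial Q$.

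Choose functions $\chi_1,\chi_2$ of $\sigma$ with values in $[0,1]$. The first equals $1$ for $\sigma\le K-\frac14$ and $0$ for $\sigma\ge K$. The second equals $1$ for $\sigma\le K$ and $0$ for $\sigma\ge K+\frac1{16}$. Put
$$\widetilde U=(1-\chi_1)U+\chi_1+\varepsilon\chi_2.$$
By Sard's theorem we can choose a small $\varepsilon>0$ so that:

- **(P1)** On $\mathcal D$, zero is a regular value of both $\widetilde U$ and $\widetilde U|_{\partial Q}$.
- **(P2)** $\widetilde U>0$ on $\mathcal C_K\cap\mathcal D$ and on $\{\sigma\le K-\frac14\}$.

Let $q_0\in C^\infty(Q)$ be real and agree with $q^\flat$ on $\{s\le2^{1-K}\}$. The boundary is noncharacteristic. So the boundary values of $\widetilde U$ determine a unique formal power series in $\rho$ solving $\Box(\rho\widetilde U)=q_0\rho\widetilde U$. Outside $\{\sigma\le K+\frac1{16}\}$, this is already the Taylor series of $\widetilde U$.

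By Borel's construction, we give $\widetilde U$ this Taylor series by adding a sum
$$\sum_{j\ge1}\rho^jg_j(y,x'',\tau)\chi(\rho/\varepsilon_j)$$
at each end of the tube, with $g_j$ supported in $\sigma\le K+\frac1{16}$. The sum can be supported in an arbitrarily thin collar, and made arbitrarily small together with its first tangential derivatives. Thus (P1) and (P2) persist.

After this modification,
$$F=\rho^{-1}(\Box-q_0)(\rho\widetilde U)$$
is smooth, vanishes to infinite order on $\partial Q$, and is supported in $\{\sigma\le K+\frac1{16}\}$.

**Step 5: removing the last error.** On $\partial Q$, the identity $\Box(\rho\widetilde U)=0$ reads $\partial_\nu\widetilde U=-\frac d2\widetilde U$. So the vector field
$$X=D\widetilde U+\tfrac d2\,\widetilde U\,x\cdot\nabla$$
is tangent to $\partial Q$. Let $\Phi_\ell$ be its flow. We claim that every orbit starting in $\operatorname{supp}F$ reaches $\{\widetilde U\ne0\}$ at some $\ell\ge0$ before leaving $\{\sigma<K+\frac14\}$.

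Suppose the orbit stays in $\mathcal D\cap\{\widetilde U=0\}$ for $0\le\ell\le\ell_0$, with $\ell_0>0$. Along it, $X=D\widetilde U$ is nonzero by (P1), and $\langle X,X\rangle=X\widetilde U=0$. So it is a curve of unit speed when parametrized by $t$, and $|Xt|\ge c>0$ by compactness.

By (P2), this curve lies in $|\sigma-K|\le\frac14$ and avoids $\mathcal C_K$. It therefore stays in one $K$-slab. Hence $\ell_0\le3/c$, and (3.9) keeps it in $\{\sigma\le K+\frac18\}$. The orbit must thus leave the zero set before it can leave $\{\sigma<K+\frac14\}$. This proves the claim.

By compactness and a partition of unity, we can write $F=\sum F_i$ as a finite sum and find $\ell_i\ge0$ such that
$$\Phi_\ell(\operatorname{supp}F_i)\subset\{\sigma<K+\tfrac14\}\quad(0\le\ell\le\ell_i),\qquad\Phi_{\ell_i}(\operatorname{supp}F_i)\subset\{\widetilde U\ne0\}.$$
Set
$$g=-\frac12\sum_i\int_0^{\ell_i}F_i\circ\Phi_{-\ell}\,d\ell.$$
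Then $g$ is supported in $\{\sigma<K+\frac14\}$ and vanishes to infinite order on $\partial Q$. Moreover, $F+2Xg=\sum F_i\circ\Phi_{-\ell_i}$ vanishes on $\{\widetilde U=0\}$. By (P1),
$$F+2\langle Dg,D\widetilde U\rangle=q_1\widetilde U$$
for a smooth $q_1$ supported in $\mathcal D$. Finally, put
$$u=e^g\rho\widetilde U,\qquad q=q_0+q_1+\Box g+\langle Dg,Dg\rangle+\frac{2\langle Dg,D\rho\rangle}\rho.$$
Both functions are smooth, real, periodic and supported in $\{s\ge0\}$. The product rule gives $\Box u=qu$, and $u\not\equiv0$ by (P2). ∎

## 4. APPLICATIONS

We first show that the factor $2$ in (2.1) cannot be lowered, however much the other terms are enlarged.

**Corollary 4.1** (Optimality of the factor 2). *Let $\Omega=\mathcal B$, $d\ge2$, $\kappa<2$ and $C>0$. There are a uniform circular motion $\varphi$ outside $\overline{\mathcal B}$ and a smooth real periodic potential such that (1.1) is not observable from $\Sigma_\varphi$ in any time, although*
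$$T>\kappa L(\varphi)+C\big(c_0+c_T+A(\varphi)\big)$$
*for all large $T$.*

*Proof.* We may assume $\kappa\ge1$. Fix $V\in(1/2,1/\kappa)$ and take $\varphi=(V/\alpha)e(t)$, so that $\cos\beta=\alpha/V$. As $\alpha\to0$,
$$\beta=\frac\pi2-\frac\alpha V+O(\alpha^3),\qquad\beta_*(\alpha)=\frac\pi2-2\alpha+O(\alpha^3).$$
Choose $\alpha$ so small that $\beta>\beta_*(\alpha)$ and $\kappa V+C\alpha V<1$. Theorem 3.1 ii) provides the potential. The inequality holds for large $T$ because
$$L(\varphi)=VT,\qquad A(\varphi)=2V+\alpha VT,\qquad c_0=c_T=1+V/\alpha.\qquad∎$$

**Remark 4.2** (Alternating observation). The same potential defeats the alternating sets of [1, Theorem 2.1]. Take $x_i=\varphi(t_i)$, for a partition of mesh less than $(\beta-\beta_*)/(2\alpha)$. The resulting set lies in $\Sigma_{\alpha,\beta'}$ with $\beta'=(\beta+\beta_*)/2$, so it misses the tube if $\delta$ was chosen small enough. On the other hand, $\sum|x_{i+1}-x_i|\le VT$ with $V<1$, so the hypothesis of that theorem holds for large $T$.

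We next consider the rotating arc of length $3\pi/2$ used in [1].

**Corollary 4.3** (Circle case). *Let $d=2$, $0<\alpha<1$, and*
$$\Gamma(t)=\Big\{x\in\partial\mathcal B:\ \frac\pi4+\alpha t<\arg x<\frac{7\pi}4+\alpha t\Big\}.$$
*Let $\alpha_*=0.4039\ldots$ be the root of $\arccos\alpha-\alpha\sqrt{1-\alpha^2}=\pi/4$. If $\alpha<\alpha_*$, stable observability holds in large time. If $\alpha>\alpha_*$, one smooth real periodic potential destroys observability in every time.*

*Proof.* Take $\beta=\pi/4$ in Theorem 3.1, and note that $\beta_*'(\alpha)=-2\sqrt{1-\alpha^2}<0$. ∎

**Remark 4.4.** For this arc, (1.3) gives observability of the free equation in large time for all $\alpha<1/\sqrt2=0.707\ldots$. That conclusion is therefore unstable for every $\alpha\in(\alpha_*,1/\sqrt2)$.

The quarter turn of [1, Corollary 4.5], by contrast, is stable. There $\alpha<0.223$ and $T>7$. This gives $\gamma<0.98$, and so $4/\sqrt{\cos\gamma-\alpha}<7$.

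Finally, enlarging the observed set to nearly the whole boundary need not help.

**Corollary 4.5** (Two small gaps). *Let $d\ge2$ and $0<\alpha<1$. Observe all of $\partial\mathcal B$ except two caps, of any fixed positive radius, centred at $e(t\pm\beta_*(\alpha)/\alpha)$. For some smooth real periodic potential, a nonzero smooth solution of (1.1) is invisible for all times.*

*Proof.* By (3.2), for small $\delta$ the tube of Proposition 3.3 meets the boundary only inside these caps. ∎

## 5. CONCLUSIONS

For a fixed multiplier point outside $\overline\Omega$, the classical condition on the time survives every bounded potential. For a moving point, the condition (1.3) of [1] does not.

- For smooth curves outside the closure of a $C^2$ domain, $T>c_0+2L(\varphi)+c_T+R\,A(\varphi)$ suffices for all bounded potentials (Theorem 2.1). The coefficient $2$ is optimal in the ball of every dimension $d\ge2$ (Corollary 4.1).
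- For a cap of radius $\beta<\pi/2$ rotating on the unit sphere with $0<\alpha<1$, the threshold for stable observability is $\beta=\arccos\alpha-\alpha\sqrt{1-\alpha^2}$ (Theorem 3.1). Above it, even approximate controllability can fail in every time.

We have not decided the borderline case $\beta=\beta_*(\alpha)$, nor whether the term $R\,A(\varphi)$ can be removed from (2.1). We do not claim that the time in Theorem 3.1 i) is optimal.

## REFERENCES

[1] A. Agresti, D. Andreucci, P. Loreti, *Variable support control for the wave equation: a multiplier approach*, arXiv:1805.02743.

[2] A. Agresti, D. Andreucci, P. Loreti, *Alternating and variable controls for the wave equation*, ESAIM Control Optim. Calc. Var.; arXiv:1712.00797.

[3] S. Alinhac, M. S. Baouendi, *A non uniqueness result for operators of principal type*, Math. Z. 220 (1995), 561–568.

[4] C. Bardos, G. Lebeau, J. Rauch, *Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary*, SIAM J. Control Optim. 30 (1992), 1024–1065.

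[5] T. Duyckaerts, X. Zhang, E. Zuazua, *On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials*, Ann. Inst. H. Poincaré Anal. Non Linéaire 25 (2008), 1–41.

[6] S. Guisset, A. Shao, *On counterexamples to unique continuation for critically singular wave equations*, arXiv:2308.03525.

[7] J. Le Rousseau, G. Lebeau, P. Terpolilli, E. Trélat, *Geometric control condition for the wave equation with a time-dependent observation domain*, Anal. PDE 10 (2017), 983–1015.

[8] Z. Liao, Q. Lü, X. Zhang, Y. Zheng, *Observability of wave equations with time- and space-dependent potentials: Gevrey counterexamples under GCC and a positive criterion on the disk*, arXiv:2610.25327.

[9] J.-L. Lions, *Contrôlabilité exacte, perturbations et stabilisation de systèmes distribués*, Tome 1, Masson, Paris, 1988.

[10] A. Shao, *On Carleman and observability estimates for wave equations on time-dependent domains*, arXiv:1805.07859.

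[11] D. Tataru, *Carleman estimates and unique continuation for solutions to boundary value problems*, J. Math. Pures Appl. 75 (1996), 367–408.
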